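# The Worst Case of the Elliptical Potential Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note computes the worst case of the sums bounded by the generalized Elliptical Potential Lemma. For every dimension, regularization and power of the design matrix, we give an explicit bound that is strictly smaller than the known one and is attained up to an additive error that vanishes as the horizon grows. The same value governs the sum evaluated before each update, which is the one needed in linear bandits.

## 1 Introduction

Many analyses of ridge regression and linear bandits end by summing the norms of vectors $u_t$, each measured with the inverse of the current design matrix $V_t$. The Elliptical Potential Lemma controls such sums [1, 6].

The lemma has been extended to other exponents in two ways. Carpentier, Vernade and Abbasi-Yadkori [5] bound $\sum_t\|u_t\|_{V_{t+1}^{-p}}$ for all $p>0$. Zhu, Duchi and Van Roy [9] bound $\sum_t\|u_t\|^{2r}_{V_t^{-1}}$ for $r\le 1$ (see also [8]). The accompanying lower bounds match only up to constant factors. They cover dimension one for $p=1$ [7] and $p>1$ [5], and particular initial matrices [9].

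In this note, we consider the family of sums with terms
$$\|u\|^{2r}_{V^{-p}}=(u^\top V^{-p}u)^r,\qquad p>0,\quad 0<r<1,$$
and we determine their maximum up to an additive $o(1)$, with explicit error bounds at every horizon.

The proof in Section 3 tracks the eigenvalues of $V_t$, an idea taken from Auer [2] and from [5]. Where [5] applies Jensen's inequality over time, we solve exactly a control problem for the eigenvalues, and then convert its solution back into vectors. The first phase of this solution extends the geometrically growing sequence of Li, Wang and Zhou [7]. The conversion is in the spirit of the construction of frames from sequences of spectra in [4].

## 2 Setting and problem

Fix $\lambda>0$, $p>0$, $r\in(0,1)$ and integers $d,T\ge1$. For $u_1,\dots,u_T\in\mathbb R^d$ with $\|u_t\|_2\le1$, let
$$V_1=\lambda I,\qquad V_{t+1}=V_t+u_tu_t^\top .$$
We study the two maxima
$$S^{\rm pre}=\max_{u_1,\dots,u_T}\sum_{t=1}^T\|u_t\|^{2r}_{V_t^{-p}},\qquad S^{\rm post}=\max_{u_1,\dots,u_T}\sum_{t=1}^T\|u_t\|^{2r}_{V_{t+1}^{-p}} .$$
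Write
$$f(x)=x^{-p},\qquad F(x)=\int_\lambda^xf,\qquad B_n=T^{1-r}\big(nF(\lambda+T/n)\big)^r,\qquad B_0=0 .$$
For $r=1/2$, the argument of [5] gives $S^{\rm post}\le B_d$. The bound stated in Proposition 1 of [5] equals $B_d$ when $p=1$ and is larger otherwise.

We use the constants
$$k=\begin{cases}p&\text{if }p\le1,\\ \max(2,p)&\text{if }p>1,\end{cases}\qquad m=\min(p,1),\qquad K=\frac km,\qquad \kappa=\frac{kr}{1-r}.$$

In [5], the two sums are compared for $\lambda\ge1$ at the price of a factor $2^{p/2}$. That argument raises a matrix inequality to the power $p$, which operator monotonicity justifies only for $p\le1$. The following comparison is additive and holds for all $p$ and $\lambda$.

**Lemma 1.** *For every sequence in the unit ball,*
$$0\le\sum_{t=1}^T\Big(\|u_t\|^{2r}_{V_t^{-p}}-\|u_t\|^{2r}_{V_{t+1}^{-p}}\Big)\le K\lambda^{(m-p)r}\operatorname{Tr}\big(V_1^{-mr}-V_{T+1}^{-mr}\big)\le Kd\lambda^{-pr}.$$
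*This remains true for $r=1$ and for any initial matrix $V_1\succeq\lambda I$.*

*Proof.* Fix $t$ with $u_t\neq0$. Put $A(s)=V_t+su_tu_t^\top$ and $h_q(s)=u_t^\top A(s)^{-q}u_t$. Since $\|u_t\|_2\le1$, Hölder's inequality in an eigenbasis of $A(s)$ gives $h_m\le h_1^m$ and $h_1^{1+mr}\le h_{1+mr}$. Also $h_p\le\lambda^{m-p}h_m$. Lemma 4 below states that $0\le-h_p'\le kh_ph_1$. Hence
$$0\le-(h_p^r)'\le rk\,h_p^r\,h_1\le rk\lambda^{(m-p)r}h_{1+mr}=-K\lambda^{(m-p)r}\frac{d}{ds}\operatorname{Tr}A(s)^{-mr}.$$
Integrate over $s\in[0,1]$ and sum over $t$. ∎

The trace potential and the Hölder step in this proof are used in [9] for $p=1$.

### 2.1 Main result

The bound is computed from one scalar equation. For $b>\lambda$, define
$$c=\frac{F(b)}{b-\lambda},\qquad \theta=(1-r)c^r+rc^{r-1}f(b),\qquad w=\theta^{-1/(pr)},\qquad v=\max\big\{\lambda,\ (1-r)^{1/(pr)}w\big\},$$
$$\tau=v^pF(v)+w-v,\qquad R=v^{p(1-r)}F(v)+\int_v^wx^{-pr}\,dx .$$
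Choose $b$ to satisfy the first equation below, and define $W$ by the second:
$$T=\tau+(d-1)(b-\lambda),\qquad W=R+(d-1)(b-\lambda)c^r. \tag{1}$$

To see that $b$ exists, note that $f(b)<c<f(\lambda)$, and so $f(b)^r<\theta<c^r<\theta/(1-r)$. With $a=c^{-1/p}$, this gives
$$\lambda\le v<a<w<b. \tag{2}$$
The expression for $T$ in (1) is continuous in $b$ and tends to $0$ as $b\downarrow\lambda$. It tends to infinity with $b$, because $\tau\ge w-\lambda>a-\lambda$ and $c\to0$. Any solution may be used, since Lemma 2 identifies $W$ with a maximum that does not involve $b$.

**Proposition 1 (Sharp Elliptical Potential Lemma).** *Let $\varepsilon=\kappa\,\frac dT\log\big(1+\frac T{d\lambda}\big)$. For all values of the parameters,*
$$(1-\varepsilon)W\ \le\ S^{\rm post}\ \le\ W\ \le\ S^{\rm pre}\ \le\ \big(1+(1+1/\lambda)^{\kappa}\varepsilon\big)W. \tag{3}$$
*Moreover,*
$$S^{\rm pre}-S^{\rm post}\le Kd\lambda^{-pr}\qquad\text{and}\qquad B_{d-1}\le W<B_d. \tag{4}$$
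*In particular, as $T\to\infty$ with the other parameters fixed,*
$$S^{\rm post}=W+o(1)\qquad\text{and}\qquad S^{\rm pre}=W+o(1).$$

In the three cases of [5], this yields the following expansions.

**Corollary 1.** *Let $r=1/2$, and let $S$ be either $S^{\rm pre}$ or $S^{\rm post}$. As $T\to\infty$,*
$$\begin{aligned}
&\text{if }p>1,&S^2&=T\Big[D-(C_p+o(1))\,(D/T)^{1-1/p}\Big],\\
&\text{if }p=1,&S^2&=T\Big[d\log\frac T{d\lambda}-\log\log T+1+o(1)\Big],\\
&\text{if }p<1,&S^2&=(1+o(1))\,\frac{(d-1+\gamma_p)^p}{1-p}\,T^{2-p},
\end{aligned}$$
*where*
$$D=\frac{d}{(p-1)\lambda^{p-1}},\qquad C_p=\int_1^\infty\min\{x^{-p/2},1-x^{-p/2}\}^2dx,$$
$$\gamma_p=\Big(\frac{1-p}{(2-p)^2}\Big)^{1/p}\Big(4^{1/p}+\frac p{1-p}\Big)<1 .$$
*For $p<1$, the inequality $(S^{\rm post})^2\le(d-1+\gamma_p)^pT^{2-p}/(1-p)$ holds for all $T$ and $\lambda$.*

Both statements are proved in Section 3, using three lemmas from Section 4.

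### 2.2 Discussion on the optimality of earlier bounds

Corollary 1 shows that the orders in $T$ found in [5] cannot be improved in any dimension. For $p\ge1$ the leading constants of [5] are also correct, and the corollary gives the next term. For $p<1$ the leading constant is not optimal in any dimension: $d$ must be replaced by $d-1+\gamma_p$. For instance, $\gamma_{1/2}=68/81$. For the pre-update sum, the factor $2^{p/2}$ and the condition $\lambda\ge1$ are removed in all three cases.

The problem does not split into $d$ scalar problems. Take $p<1$ and $r=1/2$, and restrict each $u_t$ to a coordinate axis. By the case $d=1$ of Corollary 1 and concavity, the squared post-update sum is at most $(d\gamma_p)^pT^{2-p}/(1-p)$. For $d\ge2$ this misses the maximum by a constant factor.

For $p=1$ and any $V_1\succ0$, combine Lemma 1 with Hölder's inequality and the classical bound $\|u_t\|^2_{V_{t+1}^{-1}}\le\log(\det V_{t+1}/\det V_t)$. For $0<r\le1$, this gives
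$$\sum_{t=1}^T\|u_t\|^{2r}_{V_t^{-1}}\le T^{1-r}\Big(\log\frac{\det V_{T+1}}{\det V_1}\Big)^r+\operatorname{Tr}\big(V_1^{-r}-V_{T+1}^{-r}\big).$$
The lemma of [9] has the same two terms, with coefficients $2^r$ and $3/(2r)$.

Finally, normalizing the vectors changes even the leading term for $p\ge1$, by one full dimension.

**Proposition 2.** *Restrict both maxima to sequences with $\|u_t\|_2=1$, and define $W^\circ$ like $W$ but with $v=\lambda$. Then*
$$S^{\rm post}\le W^\circ\le S^{\rm pre}\le S^{\rm post}+Kd\lambda^{-pr}.$$
*If $p\ge1$ and $d\ge2$, both maxima equal $(1+o(1))B_{d-1}$ as $T\to\infty$. In particular, the largest value of $\sum_t\|u_t\|_{V_t^{-1}}$ over unit vectors is $(1+o(1))\sqrt{(d-1)T\log T}$.*

## 3 Proof of Proposition 1 and of its consequences

A *path* is a Lipschitz map $x:[0,T]\to\mathbb R^d$ with $x(0)=(\lambda,\dots,\lambda)$ and $x_1\ge\dots\ge x_d$, such that $\dot x_i\ge0$ and $\sum_i\dot x_i\le1$ almost everywhere. Its *rate* is
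$$y(s)=\frac d{ds}\sum_{i=1}^dF(x_i(s))=\sum_{i=1}^d\dot x_i(s)f(x_i(s)).$$
Let $L_\eta(y)=(1-r)\eta^r+r\eta^{r-1}y$ be the tangent to $y\mapsto y^r$ at $\eta>0$. For $y\ge0$, set
$$G(y)=\inf\{L_\eta(y):\ \eta>0,\ (1-r)\eta^r\le\theta\}\ \ge\ y^r .$$

*Proof of Proposition 1.* The main ingredient is Lemma 2. It states that every path satisfies
$$\int_0^TG(y(s))\,ds\le W, \tag{5}$$
and that some path has a rate $y_*$ with
$$\int_0^Ty_*^r=W,\qquad \theta\le y_*^r\le\frac\theta{1-r}\quad\text{a.e.} \tag{6}$$

Let $\delta_t=\log(\det V_{t+1}/\det V_t)=\log(1+u_t^\top V_t^{-1}u_t)$, so that $\delta_t\le\log(1+1/\lambda)$. The AM–GM inequality for the eigenvalues of $V_{T+1}$ gives $\sum_t\delta_t\le d\log(1+T/(d\lambda))$. Since $\theta T\le W$ by (6), every sequence satisfies
$$\kappa\theta\sum_{t=1}^T\delta_t\le\varepsilon W. \tag{7}$$

**Upper bounds.** Given a sequence, set $V(s)=V_t+(s-t+1)u_tu_t^\top$ for $s\in[t-1,t]$. The ordered eigenvalues of $V(s)$ are nondecreasing by Lemma 5(a), and their sum has slope $\|u_t\|_2^2\le1$. They therefore form a path. By Lemma 5(c), its rate on $(t-1,t)$ is $y(s)=u_t^\top V(s)^{-p}u_t$. Lemma 4 gives, on this interval,
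$$\|u_t\|^2_{V_{t+1}^{-p}}\le y(s),\qquad \|u_t\|^2_{V_t^{-p}}\le e^{k\delta_t}y(s).$$
The first inequality and (5) yield $S^{\rm post}\le W$.

For $\rho\ge1$, the weighted AM–GM inequality gives $(\rho y)^r\le r\eta^{r-1}y+(1-r)\eta^r\rho^{r/(1-r)}$ for every $\eta>0$. Taking the infimum over the $\eta$ allowed in $G$, we get
$$(\rho y)^r\le G(y)+\theta\big(\rho^{r/(1-r)}-1\big).$$
Apply this with $\rho=e^{k\delta_t}$, integrate, and use (5) and $e^z-1\le ze^z$:
$$\sum_{t=1}^T\|u_t\|^{2r}_{V_t^{-p}}\le W+\theta\sum_{t=1}^T(e^{\kappa\delta_t}-1)\le W+(1+1/\lambda)^\kappa\,\kappa\theta\sum_{t=1}^T\delta_t .$$
By (7), this is the last inequality in (3).

**Lower bounds.** Put $Y_t=\int_{t-1}^ty_*$. Lemma 3 provides a sequence in the unit ball with $\|u_t\|^2_{V_t^{-p}}\ge Y_t$ for all $t$. By Jensen's inequality and (6),
$$S^{\rm pre}\ge\sum_{t=1}^TY_t^r\ge W.$$
For the same sequence, Lemma 4 and the bound $Y_t^r\le\theta/(1-r)$ give
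$$\|u_t\|^{2r}_{V_{t+1}^{-p}}\ge e^{-kr\delta_t}Y_t^r\ge Y_t^r-\kappa\theta\delta_t .$$
Summing and using (7), we obtain $S^{\rm post}\ge(1-\varepsilon)W$.

The two parts of (4) follow from Lemma 1 and Lemma 2 respectively. Finally, $W/T\le(dF(\lambda+T/d)/T)^r$ decays polynomially in $T$, so $\varepsilon W\to0$. ∎

*Proof of Corollary 1.* By (3), $S=W(1+O(\log T/T))$. This error is absorbed by each of the stated remainders, so it suffices to expand $W$.

**If $p\ge1$.** As $T\to\infty$, we have $b\to\infty$ and $v\to\infty$. For large $T$, therefore,
$$w=4^{1/p}v,\qquad v^{-p/2}=2\theta=\sqrt c\,\big(1+f(b)/c\big).$$
Let $\sigma=v^{1-p}/F(v)$, which tends to $0$. Then $f(b)/c\le b^{1-p}/F(b)\le\sigma$. With $\alpha=4^{1/p}-1$ and $\beta=\int_1^{4^{1/p}}x^{-p/2}dx$, the definitions read
$$\tau=v^pF(v)(1+\alpha\sigma),\qquad R=v^{p/2}F(v)(1+\beta\sigma).$$
Thus $R/\tau=\sqrt c\,(1+O(\sigma))$. Also $v^p\sim1/c\sim b/F(b)$, which implies $F(v)\sim F(b)$, then $\tau\sim b$, and then $b\sim T/d$.

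Since $W=R+(T-\tau)\sqrt c$ and $(T-\tau)c=(d-1)F(b)$, we have the identity
$$\frac{W^2}T=(d-1)F(b)+\frac{R^2}\tau-\frac{\tau(T-\tau)}T\Big(\frac R\tau-\sqrt c\Big)^2 .$$
Its last term is $O(F(b)\sigma^2)=o(v^{1-p})$. Expanding $R^2/\tau$ gives
$$\frac{W^2}T=(d-1)F(b)+F(v)+(2\beta-\alpha+o(1))\,v^{1-p}. \tag{8}$$

For $p=1$, we have $2\beta-\alpha=1$, $F(b)=\log\frac T{d\lambda}+o(1)$ and $F(v)=F(b)-\log\log T+o(1)$. Substituting in (8) proves this case.

For $p>1$, we have $F(x)=D/d-x^{1-p}/(p-1)$, $v\sim(T/D)^{1/p}$ and $b^{1-p}=o(v^{1-p})$. So (8) gives the claim with the constant
$$\frac1{p-1}+\alpha-2\beta=\int_1^{4^{1/p}}(1-x^{-p/2})^2dx+\int_{4^{1/p}}^\infty x^{-p}dx=C_p .$$

**If $p<1$.** By Lemma 2, $W=W(T,\lambda)$ is the maximum of $\int\sqrt y$ over paths, for every real $T>0$. Rescaling paths gives $W(T,\lambda)=T^{1-p/2}W(1,\lambda/T)$, and translating them shows that $W(1,\cdot)$ is nonincreasing. Hence $W/T^{1-p/2}$ increases to a limit as $\lambda/T\downarrow0$.

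To compute this limit, fix $b=1$, define $T$ by (1), and let $\lambda\downarrow0$. The limiting values are
$$c=\frac1{1-p},\qquad\theta=\Big(1-\frac p2\Big)\sqrt c,\qquad w=\Big(\frac{4(1-p)}{(2-p)^2}\Big)^{1/p},\qquad v=4^{-1/p}w,$$
$$\tau=w+\frac{pv}{1-p}=\gamma_p,\qquad R=\theta\Big(\frac{2v}{1-p}+\frac{w-2v}{1-p/2}\Big)=\gamma_p\sqrt c .$$
So $T\to d-1+\gamma_p$ and $W/T\to(1-p)^{-1/2}$. The limit of $W^2/T^{2-p}$ is therefore $(d-1+\gamma_p)^p/(1-p)$. This proves both the expansion and the bound for all $T$ and $\lambda$.

Lastly, the Cauchy–Schwarz inequality gives $R^2\le\tau F(w)$. In the limit this reads $\gamma_p\le w^{1-p}<1$. ∎

*Proof of Proposition 2.* Unit vectors generate paths with $\sum_i\dot x_i=1$, and Lemma 3 turns such paths into unit vectors. By the last part of Lemma 2, the maximum of $\int y^r$ over these paths is $W^\circ$. The arguments for $S^{\rm post}\le W\le S^{\rm pre}$ thus give $S^{\rm post}\le W^\circ\le S^{\rm pre}$, and Lemma 1 bounds the gap.

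Now let $p\ge1$, $d\ge2$ and $T\to\infty$. From $\theta\ge(1-r)c^r$ we get $w=O((b/F(b))^{1/p})=o(b)$. Hence $\tau=w-\lambda=o(b)$ and $T\sim(d-1)b$. By Hölder's inequality, $R\le w^{1-r}F(w)^r=o(b^{1-r}F(b)^r)$. It follows that $W^\circ\sim(d-1)b^{1-r}F(b)^r\sim B_{d-1}$. This tends to infinity, so the gap $Kd\lambda^{-pr}$ is negligible. ∎

## 4 Technical results

We first solve the control problem. By concavity, one would like to keep the rate constant. This can be done at full speed by moving a small and a large eigenvalue together, but no such pair is available at the start or at the end.

**Lemma 2.** *For every real $T>0$, all paths satisfy (5), some path satisfies (6), and $B_{d-1}\le W<B_d$. Among paths with $\sum_i\dot x_i=1$ a.e., the maximum of $\int_0^Ty^r$ is $W^\circ$.*

*Proof.* **Step 1: a formula for $W$.** Let $\pi$ be the projection of $\mathbb R$ onto $[v,w]$. For $z\ge\lambda$, define
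$$\phi(z)=\big(L_c(f(z))-\theta\big)_+,\qquad\phi_0(z)=\big(L_{f(\pi(z))}(f(z))-\theta\big)_+ .$$
Since $\theta=L_c(f(b))$, the function $\phi$ is positive exactly on $[\lambda,b)$. The mean of $f$ on this interval is $c$, so $\int_\lambda^\infty\phi=(b-\lambda)(c^r-\theta)$.

Since $\theta=f(w)^r$, the function $\phi_0$ vanishes beyond $w$ and equals $f^r-\theta$ on $[v,w]$. If $v>\lambda$, then $(1-r)f(v)^r=\theta$, so $\phi_0=(f(v)^r-\theta)f/f(v)$ on $[\lambda,v]$. In all cases, $\int_\lambda^\infty\phi_0=R-\theta\tau$. By (1),
$$W=\theta T+\int_\lambda^\infty\phi_0+(d-1)\int_\lambda^\infty\phi. \tag{9}$$

**Step 2: the upper bound.** Fix a path and a time at which it is differentiable. Let $\xi$ be the point of $[x_d,x_1]$ closest to $a$, and let $\eta=f(\pi(\xi))$. Then $L_\eta(0)=(1-r)\eta^r\le(1-r)f(v)^r\le\theta$. As $L_\eta$ is affine and $\sum_i\dot x_i\le1$, it follows that
$$G(y)-\theta\le L_\eta(y)-\theta\le\sum_{i=1}^d\dot x_i\big(L_\eta(f(x_i))-\theta\big). \tag{10}$$

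For each $i$, the point $\xi$ lies between $a$ and $x_i$. So does $\pi(\xi)$, because $a\in[v,w]$. Thus $\eta$ lies between $c=f(a)$ and $f(x_i)$. The derivative $\partial_\eta L_\eta(y)=r(1-r)\eta^{r-2}(\eta-y)$ shows that $L_\eta(y)$ decreases as $\eta$ moves toward $y$. Hence
$$L_\eta(f(x_i))-\theta\le L_c(f(x_i))-\theta\le\phi(x_i).$$
In two cases we have a better bound. If $x_1<a$, then $\xi=x_1$ and $L_\eta(f(x_1))-\theta\le\phi_0(x_1)$. If $x_d>a$, then $\xi=x_d$ and $L_\eta(f(x_d))-\theta\le\phi_0(x_d)$. Accordingly, set
$$\omega_i(z)=\begin{cases}\phi_0(z)&\text{if ($i=1$ and $z<a$) or ($i=d$ and $z>a$),}\\ \phi(z)&\text{otherwise.}\end{cases}$$
Then $G(y)-\theta\le\sum_i\dot x_i\,\omega_i(x_i)$. The $\omega_i$ are nonnegative, and $\sum_i\omega_i=\phi_0+(d-1)\phi$ away from $a$. Integrating in time and using (9),
$$\int_0^TG(y)\le\theta T+\sum_{i=1}^d\int_\lambda^{x_i(T)}\omega_i\le W .$$

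**Step 3: an optimal path.** We run four phases. Coordinates that are not mentioned stay fixed.

1. Move $x_1$ from $\lambda$ to $v$ at speed $f(v)/f(x_1)\le1$. This takes time $v^pF(v)$, at rate $f(v)$.
2. Move $x_1$ from $v$ to $a$ at speed one.
3. For $j=1,\dots,d-1$ in turn, move $x_j$ from $a$ to $b$ while $x_{j+1}$ moves from $\lambda$ to $a$, at total speed one and constant rate $c$. Each such move takes time $b-\lambda$.
4. Move $x_d$ from $a$ to $w$ at speed one.

We check that the third phase is possible. The function $H(z)=F(z)-c(z-\lambda)$ vanishes at $\lambda$ and $b$. It is strictly increasing on $[\lambda,a]$ and strictly decreasing on $[a,b]$. The equation
$$H(z)+H(\psi(z))=H(a)$$
therefore defines an increasing homeomorphism $\psi:[\lambda,a]\to[a,b]$. Parametrize the curve $(x_j,x_{j+1})=(\psi(z),z)$ by $s=(\psi(z)-a)+(z-\lambda)\in[0,b-\lambda]$. Both coordinates are nondecreasing in $s$ and their sum has slope one, so they are Lipschitz. Since $H(x_j)+H(x_{j+1})$ is constant, the rate is $c$.

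By (2), the coordinates stay ordered. By (1), the total time is $T$ and $\int y_*^r=W$. The rate stays in $[f(w),f(v)]$, which proves (6).

**Step 4: comparison with $B_d$ and $B_{d-1}$.** The rate $y_*$ is not constant during the second phase. The strict Jensen inequality and the concavity of the increasing function $F$ give
$$W<T^{1-r}\Big(\sum_{i=1}^dF(x_i(T))\Big)^r\le B_d .$$
For $d\ge2$, put $n=T/(d-1)$. By (9),
$$B_{d-1}=T\Big(\frac{F(\lambda+n)}n\Big)^r\le T\,L_c\Big(\frac{F(\lambda+n)}n\Big)=\theta T+(d-1)\int_\lambda^{\lambda+n}\big(L_c(f)-\theta\big)\le W .$$

**Step 5: paths of total speed one.** Take $v=\lambda$ throughout. The existence of $b$, the ordering (2) and Step 1 are unchanged, with $W^\circ$ in place of $W$. In (10), replace $G(y)$ by $y^r$. The first inequality then holds for every $\eta$, and the second is an equality because $\sum_i\dot x_i=1$. So the condition $L_\eta(0)\le\theta$ is not needed, and Step 2 gives $\int y^r\le W^\circ$. In Step 3 the first phase is empty, so the path has total speed one and attains $W^\circ$. ∎

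A path need not be the spectrum of a sequence of rank-one updates. The next lemma shows that this costs nothing for the pre-update sum.

**Lemma 3.** *For every path $x$ with rate $y$, there are $u_1,\dots,u_T\in\mathbb R^d$ such that, for all $t$,*
$$\|u_t\|_2^2=\sum_{i=1}^d\big(x_i(t)-x_i(t-1)\big)\qquad\text{and}\qquad\|u_t\|^2_{V_t^{-p}}\ge\int_{t-1}^ty .$$

*Proof.* For $z,x\in[\lambda,\infty)^d$, write $z\trianglelefteq x$ if, for each $n\le d$, the sum of the $n$ smallest coordinates of $z$ is at most the corresponding sum for $x$. We first prove the following claim.

*If $z\trianglelefteq x$ and $x'\ge x$ coordinatewise, then there is $z'\ge z$ with $z'\trianglelefteq x'$ and*
$$\sum_i(z_i'-z_i)=\sum_i(x_i'-x_i),\qquad\sum_i\big(F(z_i')-F(z_i)\big)\ge\sum_i\big(F(x_i')-F(x_i)\big). \tag{11}$$

These properties are preserved under composition of moves, so we may assume that $x'$ increases only the coordinate $x_j$, by some $\Delta>0$. Order $z_1\le\dots\le z_d$ and set $z_{d+1}=\infty$. Let $i$ be the largest index with $z_i\le x_j$. It exists because $z_1\le\min_lx_l$.

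Suppose first that $x_j+\Delta\le z_{i+1}$. Obtain $z'$ by adding $\Delta$ to $z_i$. Then $z'$ is still ordered, and (11) holds because $F$ is concave and $z_i\le x_j$. To check that $z'\trianglelefteq x'$, let $J$ be any set of $n$ indices. There are three cases.

- If $n<i$, then $\sum_{l\le n}z'_l=\sum_{l\le n}z_l\le\sum_{l\in J}x_l\le\sum_{l\in J}x_l'$.
- If $n\ge i$ and $j\in J$, then $\sum_{l\le n}z'_l\le\sum_{l\in J}x_l+\Delta=\sum_{l\in J}x'_l$.
- If $n\ge i$ and $j\notin J$, then $n<d$ and $z_{n+1}\ge x_j+\Delta$. Applying $z\trianglelefteq x$ to $J\cup\{j\}$ gives
$$\sum_{l\le n}z_l'\le\sum_{l\le n+1}z_l-x_j\le\sum_{l\in J}x_l=\sum_{l\in J}x'_l .$$

If instead $x_j+\Delta>z_{i+1}$, use this step to raise $x_j$ to $z_{i+1}$, and start again with the remaining increment. The index $i$ increases strictly each time, so the procedure ends. This proves the claim.

We now construct the vectors by induction, maintaining that the spectrum $z$ of $V_t$ satisfies $z\trianglelefteq x(t-1)$. This holds for $t=1$. Apply the claim to the move from $x(t-1)$ to $x(t)$, and set
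$$u_t=\sum_{i=1}^d\sqrt{z_i'-z_i}\;e_i,$$
where $(e_i)$ is an orthonormal basis with $V_te_i=z_ie_i$. By (11), $u_t$ has the required norm. Since $f$ is decreasing,
$$\|u_t\|^2_{V_t^{-p}}=\sum_i(z_i'-z_i)f(z_i)\ge\sum_i\big(F(z_i')-F(z_i)\big)\ge\int_{t-1}^ty .$$
In the basis $(e_i)$, the diagonal of $V_{t+1}$ is $z'$. By Lemma 5(b), the spectrum $z''$ of $V_{t+1}$ satisfies $z''\trianglelefteq z'\trianglelefteq x(t)$, which completes the induction. ∎

The third lemma controls a single update without using operator monotonicity.

**Lemma 4.** *Let $V\succ0$, $u\in\mathbb R^d$ and $h_q(s)=u^\top(V+suu^\top)^{-q}u$. Then $0\le-h_p'\le kh_ph_1$ on $[0,1]$. Consequently, with $\delta=\log(\det(V+uu^\top)/\det V)$,*
$$h_p(1)\le h_p(s)\le h_p(0)\le e^{k\delta}h_p(1)\qquad\text{for }s\in[0,1].$$

*Proof.* Assume $u\ne0$. Let $(z_i,e_i)$ be orthonormal eigenpairs of $V+suu^\top$, and put $\nu_i=\langle u,e_i\rangle^2$ and $\xi_i=1/z_i$. By Lemma 5(c),
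$$-h_p'(s)=\sum_{i,j}\nu_i\nu_j\,\xi_i\xi_j\,\frac{\xi_i^p-\xi_j^p}{\xi_i-\xi_j}\ \ge0,$$
where the quotient is $p\xi_i^{p-1}$ if $\xi_i=\xi_j$. For $\xi>\zeta>0$, and by continuity for $\xi=\zeta$, we have
$$\frac{\xi^p-\zeta^p}{\xi-\zeta}\le\frac k2\big(\xi^{p-1}+\zeta^{p-1}\big).$$
Indeed, if $p\le1$ or $p\ge2$, the left side is the mean of the convex function $pz^{p-1}$ on $[\zeta,\xi]$, which is at most the average of its endpoint values. If $1<p<2$, then $k=2$ and
$$(\xi-\zeta)(\xi^{p-1}+\zeta^{p-1})-(\xi^p-\zeta^p)=\xi\zeta(\zeta^{p-2}-\xi^{p-2})\ge0 .$$
Therefore $-h_p'\le\frac k2\sum_{i,j}\nu_i\nu_j(\xi_i^p\xi_j+\xi_i\xi_j^p)=kh_ph_1$. Since $h_1(s)=\frac d{ds}\log\det(V+suu^\top)$, integrating $0\le-(\log h_p)'\le kh_1$ gives the second statement. ∎

We close with the classical facts used above, all of which can be found in [3].

**Lemma 5.** *Let $A$ and $E$ be real symmetric matrices of the same size.*

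*(a) (Weyl) If $E\succeq0$, each ordered eigenvalue of $A+E$ is at least the corresponding eigenvalue of $A$.*

*(b) (Schur) For each $n$, the sum of the $n$ smallest eigenvalues of $A$ is at most the sum of its $n$ smallest diagonal entries.*

*(c) (Daleckii–Krein) Let $A\succ0$ have orthonormal eigenpairs $(z_i,e_i)$, and let $g\in C^1(0,\infty)$. Then*
$$\frac d{ds}\Big|_{s=0}g(A+sE)=\sum_{i,j}\frac{g(z_i)-g(z_j)}{z_i-z_j}\,(e_i^\top Ee_j)\,e_ie_j^\top,$$
*where the quotient is $g'(z_i)$ if $z_i=z_j$. In particular, the derivative of $\operatorname{Tr}g(A+sE)$ at $0$ is $\operatorname{Tr}(g'(A)E)$.*

## 5 Conclusions

For fixed $d$, $\lambda$, $p$ and $r$, no upper bound valid for all sequences in the unit ball can improve on $W$ by more than a vanishing additive term. Larger gains require more information on the vectors, as in Proposition 2. Two questions are left open: the exact maxima at finite $T$, and an explicit analogue of $W$ when the initial matrix is not a multiple of the identity.
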